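# The Price of Measurability in Counterfactual Reasoning: When Structural and Potential-Outcome Models Agree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural causal models and potential-outcome models are commonly regarded as two languages for the same counterfactual assumptions. With continuous variables, the translation between them requires the potential outcomes to form a jointly measurable process, a condition that De Lara (2025) calls composability. We show that this condition changes the sharp bounds on counterfactual queries, and we determine by how much. For a continuous outcome and finitely many regular treatment policies, the largest discrepancy between the two frameworks equals the smallest fraction of the population whose removal cuts a graph generated by the policies into finite components. The frameworks therefore agree exactly when this graph is amenable. They agree for a single policy and for piecewise affine policies. They disagree, even with a binary outcome, for the three policies that increment, double and saturate a dose. Finally, we show that disagreement also occurs for perfect interventions on a binary treatment. On a graph with six nodes, the two sharp bounds on a cross-world covariance are a minimal and a maximal operator tensor norm. Their equality for all such queries is equivalent to Connes' embedding conjecture, which is false.

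## 1. Introduction

The top rung of Pearl's ladder of causation concerns what would have happened to the same individual under different actions (Pearl, 2009). Suppose that Alice took some dose of a drug and recovered. A trial can tell how the recovery rate depends on the dose. It cannot tell whether Alice would still have recovered on twice her dose. An analyst who does not wish to choose an answer can report *sharp bounds*, that is, the range of the probability of this event over all models compatible with the trial.

There are two standard meanings of "all models". A *structural causal model* (SCM) writes the outcome as $Y=f(X,U)$ for a measurable function $f$. A *potential-outcome model* posits a random variable $Y_x$ for each dose $x$, subject to consistency and independence assumptions. For finite-valued variables the translation between the two is well understood (Galles and Pearl, 1998; Halpern, 2000; Ibeling and Icard, 2023), and bounds are routinely carried from one framework to the other.

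De Lara (2025) extends this translation to continuous variables. Markovian SCMs correspond to laws of processes $(Y_x)_x$ with prescribed marginals that are *composable*, meaning that they have a jointly measurable representation. Composability excludes some processes, such as independent outcomes at all doses. That particular process, however, is approximated by SCMs that draw independent outcomes on the cells of a fine grid. One might thus expect composability to have no effect on any bound. The question of this article is whether that is so.

We call *price of composability* the largest difference between the two sharp upper bounds of a query with values in $[0,1]$. We prove three results about it.

First, we compute the price for a treatment, covariates and a continuous outcome (Theorem 7). It equals a combinatorial quantity that depends only on the treatment policies and the population. It vanishes exactly when the policies are amenable in the sense of ergodic theory.

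Second, we show that the price can be positive with finite-valued outcomes. For fractional linear policies with algebraic coefficients, we determine exactly when this happens (Theorem 12).

Third, we show that the price can be positive for the ordinary comparison of a treated and an untreated world, once two continuous mediators are present (Theorem 14 and Corollary 15).

For applications, the first result justifies ignoring measurability when bounding the effects of the usual shift, scale and threshold policies. For the foundations of the subject, the three results show that SCMs satisfy counterfactual inequalities that do not follow from consistency and independence of the potential outcomes.

### 1.1 Outline of the paper

Section 1.2 gives an example. The remaining sections proceed as follows:

- Section 2 fixes *notation* and recalls facts on equivalence relations;
- Section 3 defines the *two classes of models*;
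- Section 4 contains the main theorem on the *price of composability*;
- Section 5 treats *finite-valued outcomes*;
- Section 6 treats *perfect interventions*;
- Section 7 discusses *related work*.

All proofs are in Appendix A.

### 1.2 Motivating example

Let the dose $X$ have a positive density on $(0,\infty)$, and suppose that the outcome is uniform on $\{-1,1\}$ at every dose. Consider the policies

$$
\operatorname{inc}(x):=x+1,\qquad \operatorname{sat}(x):=\frac{x}{1+x},\qquad \operatorname{dbl}(x):=2x .
$$

An analyst believes that incrementing or saturating a patient's dose would not change their outcome, whereas doubling it would:

$$
Y_{\operatorname{inc}(X)}=Y_X,\qquad Y_{\operatorname{sat}(X)}=Y_X,\qquad Y_{\operatorname{dbl}(X)}=-Y_X. \tag{1}
$$

No finite chain of comparisons contradicts this belief. If a composition of these maps and their inverses fixes a transcendental dose, then it is the identity. Its determinant then shows that it contains an even number of doublings and halvings. Accordingly, there is a potential-outcome model in which $(Y_x)_x$ is independent of $X$ and (1) holds almost surely.

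Any two of the three statements in (1) can be made to hold in an SCM with probability arbitrarily close to one. The three together cannot. There is a $\delta>0$, depending only on the law of $X$, such that every compatible SCM violates (1) with probability at least $\delta$ (Proposition 11).

## 2. Notation and definitions

We write $[d]:=\{1,\dots,d\}$, $f\#P$ for the push-forward of $P$ by $f$, and $\|P-Q\|:=\sup_B|P(B)-Q(B)|$. All state spaces are standard Borel, so a node may represent a vector. Inner products are linear in the first argument. We freely use disintegration and randomization of probability kernels (Kallenberg, 2021), as well as the Borel isomorphism theorems and the Lusin–Novikov theorem (Kechris, 1995).

### 2.1 Process measures

A *process measure* $S$ with index set $\mathcal X$ and state space $\mathcal Y$ is a probability measure on the product $\sigma$-algebra of $\mathcal Y^{\mathcal X}$. We denote its finite-dimensional distributions by $S_{x_1,\dots,x_n}$. Indices may be repeated, in which case the corresponding coordinates are equal.

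**Definition 1 (Borel and composable process measures).** A process measure $S$ is *Borel* if $(x_1,\dots,x_n)\mapsto S_{x_1,\dots,x_n}$ is a probability kernel for every $n$. It is *composable* if it is the law of $(f(x,U))_{x\in\mathcal X}$ for a jointly Borel map $f$ and a variable $U$ uniform on $[0,1]$.

Composable measures are Borel by Fubini's theorem. If $\mathcal X$ is countable, every process measure is composable.

### 2.2 Hyperfinite equivalence relations

A Borel equivalence relation is *hyperfinite* if it is an increasing union of Borel equivalence relations with finite classes. For relations with countable classes, hyperfiniteness off a null set is equivalent to amenability (Connes et al., 1981). We use three known sources of hyperfiniteness.

- **(H1)** For a Borel action of a countable amenable group and any probability measure, the orbit relation is hyperfinite on an invariant Borel set of full measure (Ornstein and Weiss, 1980; Connes et al., 1981).
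- **(H2)** If $\theta$ is a countable-to-one Borel map of a space to itself, the relation "$\theta^m(x)=\theta^n(x')$ for some $m,n\ge0$" is hyperfinite (Dougherty et al., 1994, Section 8).
- **(H3)** The orbit relation of a discrete subgroup of $\mathrm{PSL}_2(\mathbb R)$ on the projective line is hyperfinite off a Lebesgue-null set (Zimmer, 1984, Section 4.3; Connes et al., 1981).

## 3. Two classes of counterfactual models

A *causal graphical model* $\mathcal C$ consists of a directed acyclic graph on $[d]$, state spaces $\mathcal V_i$, and probability kernels $K_i$ from $\mathcal V_{\operatorname{pa}(i)}$ to $\mathcal V_i$. As in De Lara (2025), an *intervention* $\Phi=(\phi_i)_i$ is a family of Borel maps $\phi_i:\mathcal V_i\to\mathcal V_i$. Each map is applied to the value that its node would naturally take. A perfect intervention uses only constant and identity maps.

**Definition 2 (Potential-outcome and structural models).** A *potential-outcome model* for $\mathcal C$ is a family $(S^{(i)})_{i\in[d]}$ of Borel process measures, where $S^{(i)}$ has index set $\mathcal V_{\operatorname{pa}(i)}$ and marginals $K_i(\bullet|v_{\operatorname{pa}(i)})$. Under interventions $\Phi_1,\dots,\Phi_W$, the natural values $n_i^w$ have the joint law

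$$
\prod_{i=1}^d \mathrm dS^{(i)}_{v^1_{\operatorname{pa}(i)},\dots,v^W_{\operatorname{pa}(i)}}(n_i^1,\dots,n_i^W),\qquad v_i^w:=\phi_{w,i}(n_i^w). \tag{2}
$$

The resulting law of $(v^w)_{w\in[W]}$ is the *counterfactual distribution*. The model is *structural* if every $S^{(i)}$ is composable.

By De Lara's representation theorem, structural models have exactly the counterfactual distributions of the Markovian SCMs compatible with $\mathcal C$. We therefore call them SCMs.

Joint measurability is usually invoked to make expressions such as $Y_X$ random variables. It is not needed for this purpose. Let $\Omega:=\prod_i\mathcal V_i^{\mathcal V_{\operatorname{pa}(i)}}$ be the set of all tuples $\omega=(\omega_i)_i$ of response functions. For every intervention, define by recursive substitution

$$
N_i^\Phi(\omega):=\omega_i\big(V^\Phi_{\operatorname{pa}(i)}(\omega)\big),\qquad V_i^\Phi:=\phi_i(N_i^\Phi).
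$$

**Proposition 3 (Realization).** Equip $\Omega$ with the $\sigma$-algebra generated by all the maps $N_i^\Phi$. For every potential-outcome model, there is a probability measure on $\Omega$ under which each finite family $(N^{\Phi_w})_w$ has the law (2). Under this measure the processes $\omega_1,\dots,\omega_d$ are independent, and $\omega_i\sim S^{(i)}$.

Thus consistency holds at every sample point, every counterfactual is a random variable, and the one-step-ahead potential outcomes of different nodes are independent. These are the assumptions of the independent-errors model in its potential-outcome formulation (Richardson and Robins, 2013).

Fix $\mathcal C$ and $\Phi_1,\dots,\Phi_W$. Let $\operatorname{Ctf}$ be the set of counterfactual distributions of potential-outcome models, and let $\operatorname{Ctf}^*\subseteq\operatorname{Ctf}$ be that of SCMs. The *price of composability* is

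$$
\Delta:=\sup_q\Big(\sup_{Q\in\operatorname{Ctf}}\int q\,\mathrm dQ-\sup_{Q\in\operatorname{Ctf}^*}\int q\,\mathrm dQ\Big),
$$

where $q$ ranges over Borel functions with values in $[0,1]$. Replacing $q$ by $1-q$ shows that $\Delta$ controls lower bounds too. A positive price survives small changes of the kernels, by the following lemma.

**Lemma 4 (Stability).** Let $\mathcal C'$ have the same graph and spaces as $\mathcal C$, and kernels $K_i'$. For every $Q\in\operatorname{Ctf}(\mathcal C)$ there is $Q'\in\operatorname{Ctf}(\mathcal C')$ such that

$$
\|Q-Q'\|\le\sum_{i,w}\int\big\|K_i(\bullet|v^w_{\operatorname{pa}(i)})-K_i'(\bullet|v^w_{\operatorname{pa}(i)})\big\|\,\mathrm dQ .
$$

The same holds with $\operatorname{Ctf}^*$ in place of $\operatorname{Ctf}$.

## 4. The price of composability

This section and the next concern the graph $\mathtt x\to\mathtt y$. The cause $X=(Z,T)$ consists of covariates and a treatment, and has law $\mu$ on $\mathcal X=\mathcal Z\times\mathcal T$. The outcome has kernel $K$. A *policy* is a Borel map $\phi:\mathcal X\to\mathcal X$ that leaves $z$ unchanged. We compare policies $\phi_1=\operatorname{Id},\phi_2,\dots,\phi_W$, so a counterfactual distribution is a law of $(X,Y^1,\dots,Y^W)$ with $Y^w:=Y_{\phi_w(X)}$.

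### 4.1 The graph generated by the policies

A policy is *regular* if $\mathcal X$ has a countable Borel partition such that, on each piece, the policy is either injective or of the form $(z,t)\mapsto(z,c(z))$ with $c$ Borel. This includes static and covariate-dependent assignments, capped shifts, and the piecewise invertible modified treatment policies of Haneuse and Rotnitzky (2013).

Fix such a partition for each $\phi_w$. Let $I_w$ be the union of its injective pieces, with $I_1=\mathcal X$, and set

$$
e(x):=\{\phi_w(x): w\in[W],\ x\in I_w\}.
$$

**Definition 5 (Amenability defect).** For a Borel set $A\subseteq\mathcal X$, let $\mathcal H_A$ be the graph on $\mathcal X$ that joins each $x\in A$ to the other points of $e(x)$. We call $A$ *fragmenting* if all connected components of $\mathcal H_A$ are finite. The *amenability defect* of the policies is

$$
\eta:=1-\sup\{\mu(A): A\text{ is fragmenting}\}.
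$$

An individual at $x$ links the potential outcomes indexed by $e(x)$. These links overlap, because one individual's counterfactual dose is another's factual dose. The defect is the fraction of individuals that must be set aside to break all infinite chains of links. Its name comes from the following standard observation.

**Lemma 6 (Zero defect).** We have $\eta=0$ if and only if there is a hyperfinite equivalence relation such that $e(x)$ lies in a single class for $\mu$-almost every $x$.

### 4.2 Main theorem

**Theorem 7 (The price equals the defect).** Let $\phi_1=\operatorname{Id},\phi_2,\dots,\phi_W$ be regular policies.

1. For every kernel $K$ and every $Q\in\operatorname{Ctf}$,
$$\inf_{Q^*\in\operatorname{Ctf}^*}\|Q-Q^*\|\le\eta .$$
2. If $K(\bullet|x)$ is atomless for every $x$, there are $Q\in\operatorname{Ctf}$ and a Borel event $\mathsf E$ such that
$$Q(\mathsf E)=1\qquad\text{and}\qquad\sup_{Q^*\in\operatorname{Ctf}^*}Q^*(\mathsf E)=1-\eta .$$

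Consequently $\Delta\le\eta$ for every kernel, and $\Delta=\eta$ for every atomless kernel.

The theorem makes no assumption on $\mu$. For continuous outcomes, the price does not depend on the dose-response relation. The theorem also shows that $\eta$ does not depend on the chosen partitions.

The first part is proved by sampling each finite component separately. For the second part, we attach independent random labels to all doses. Each potential outcome encodes the labels of all the doses connected to its own, and $\mathsf E$ says that the outcomes $Y^w$ encode the same labels. In an SCM with its noise fixed, the label of a dose is a Borel function of that dose. After rounding, it is close to a member of a fixed countable family of functions. But independent labels agree with a prescribed function only on finite clusters. The individuals who satisfy $\mathsf E$ must therefore form an almost fragmenting set.

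The model in the second part is deterministic along the policies. On $I_w$, the outcome $Y^w$ is a function of $(X,Y^1)$, and these transport maps are path independent along $\mathcal H_{\mathcal X}$. The obstruction thus arises even for counterfactual maps that compose as in Dance and Bloem-Reddy (2025), when these maps are specified only along the policies.

### 4.3 Policies for which composability is free

**Corollary 8 (Usual policies).** We have $\Delta=0$, for every $\mu$ and $K$, in each of the following cases.

1. There is a single regular policy besides the identity.
2. We have $\mathcal T\subseteq\mathbb R$, and each policy has the form $(z,t)\mapsto(z,\alpha(z)t+\beta(z))$ on each piece of a countable Borel partition, with Borel coefficients depending on the piece.

De Lara (2025) asks which couplings can be attributed to an SCM. For one policy, the corollary gives an explicit answer up to closure.

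**Corollary 9 (One policy).** Let $\phi$ be a regular policy whose periodic points are all fixed points. Then $\operatorname{Ctf}$ consists of the laws $\mathrm d\mu(x)\,\mathrm d\gamma_x(y^1,y^2)$ in which $\gamma_x$ couples $K(\bullet|x)$ with $K(\bullet|\phi(x))$ and is carried by the diagonal when $\phi(x)=x$. The set $\operatorname{Ctf}^*$ is dense in it for total variation.

For instance, take an outcome in $\{0,1\}$ with success probability $p(x)$. The sharp structural bounds on the probability of harm $\mathbb P(Y^1=1,Y^2=0)$ are

$$
\mathbb E\big[(p(X)-p(\phi(X)))_+\big]\qquad\text{and}\qquad\mathbb E\big[\min\{p(X),1-p(\phi(X))\}\,\mathbf 1_{\phi(X)\ne X}\big].
$$

## 5. Finite-valued outcomes

The event in Theorem 7 involves exact equalities between continuous outcomes. We now show that a positive price does not require such precision.

### 5.1 Two inequalities

Our first inequality has explicit constants and an elementary proof.

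**Proposition 10 (An explicit gap).** Let $X$ be uniform on $\mathbb R^2/\mathbb Z^2$, and let $K(\bullet|x)$ be uniform on $\{-1,1\}$. Let $g_1,\dots,g_r$ freely generate a subgroup of $\mathrm{SL}_2(\mathbb Z)$, with $r\ge2$. Every SCM satisfies

$$
\frac1r\sum_{j=1}^r\mathbb P(Y_{g_jX}\ne Y_X)\le\frac12+\frac{\sqrt{2r-1}}{2r},
$$

whereas the left side equals $1$ in some potential-outcome model. Moreover, the policies $\operatorname{Id},g_1,\dots,g_r$ have defect $\eta\ge1-1/r$.

For the two shears $(x_1+2x_2,x_2)$ and $(x_1,x_2+2x_1)$, the bound is below $0.934$. As $r$ grows, the structural bound on the average probability of harm tends to at most $1/4$, while the potential-outcome bound stays at $1/2$. With a continuous outcome, the price tends to $1$.

The second inequality is that of Section 1.2.

**Proposition 11 (Increment, saturate, double).** In the setting of Section 1.2, the event (1) has probability $1$ in some potential-outcome model, and its supremum over SCMs is less than $1$. The identity together with any two of the three policies has defect zero.

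### 5.2 Fractional linear policies

Additive shifts, rescalings and multiplication of odds are all maps of the form $x\mapsto(ax+b)/(cx+d)$ with $ad-bc>0$. These maps form the group $\mathrm{PSL}_2(\mathbb R)$. When their coefficients are algebraic, finite-valued outcomes detect every failure of amenability.

**Theorem 12 (Dichotomy for fractional linear policies).** Let $X$ have a positive density on $\mathbb R$. Let $\phi_2,\dots,\phi_W\in\mathrm{PSL}_2(\mathbb R)$ have algebraic coefficients and arbitrary values at their poles, and let $\Gamma$ be the group they generate.

1. If $\Gamma$ is not dense in $\mathrm{PSL}_2(\mathbb R)$, then $\Delta=0$ for every kernel.
2. If $\Gamma$ is dense, then $\Delta>0$ for some kernel with a finite outcome space.

Some restriction on the policies is needed for such a statement.

**Proposition 13 (Finite outcomes do not always detect the defect).** There are two Borel bijections of $[0,1]$ preserving the uniform law $\mu$ which, together with the identity, have $\eta\ge1/2$, although $\Delta=0$ for every kernel with a finite outcome space.

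## 6. Perfect interventions

For the graph $\mathtt x\to\mathtt y$, perfect interventions on the treatment have defect zero. In a larger graph, the mechanisms of the mediators can take over the role of the policies.

Consider a binary treatment $\mathtt t$, two covariates, two mediators and an outcome, with the edges

$$
\mathtt z_1\to\mathtt m_1\to\mathtt y\leftarrow\mathtt m_2\leftarrow\mathtt z_2,\qquad \mathtt t\to\mathtt m_1,\quad\mathtt t\to\mathtt m_2,\quad\mathtt t\to\mathtt y .
$$

Let $Z_1$ and $Z_2$ be uniform on $[p]$. Whatever the values of their parents, let $M_1$ and $M_2$ be uniform on $[0,1]$, and let $Y$ be a standard complex Gaussian variable, with $\mathbb E|Y|^2=1$. In this section, superscripts $0$ and $1$ refer to the interventions $\operatorname{do}(\mathtt t,0)$ and $\operatorname{do}(\mathtt t,1)$. For $c\in\mathbb C^{p\times p}$, consider the weighted cross-world covariance

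$$
J_c(Q):=\operatorname{Re}\sum_{a,b}c_{ab}\,\rho_{ab},\qquad\rho_{ab}:=\mathbb E_Q\big[Y^1\overline{Y^0}\mid Z_1=a,Z_2=b\big].
$$

Define

$$
\|c\|_{\min}:=\sup\Big\|\sum_{a,b}c_{ab}\,u_a\otimes v_b\Big\|,\qquad\|c\|_{\max}:=\sup\Big\|\sum_{a,b}c_{ab}\,u_av_b\Big\| .
$$

The first supremum is over unitaries $u_a$ and $v_b$ on two Hilbert spaces. The second is over unitaries on one Hilbert space such that $u_av_b=v_bu_a$ for all $a,b$.

**Theorem 14 (The two sharp bounds).** For every $p$ and every $c\in\mathbb C^{p\times p}$,

$$
\sup_{Q\in\operatorname{Ctf}^*}J_c(Q)=\|c\|_{\min}\qquad\text{and}\qquad\sup_{Q\in\operatorname{Ctf}}J_c(Q)=\|c\|_{\max}.
$$

The equality $\|c\|_{\min}=\|c\|_{\max}$ for all $p$ and all complex matrices $c$ is equivalent to Connes' embedding conjecture (Kirchberg, 1993; Ozawa, 2013, Theorem 29). That conjecture was refuted by Ji et al. (2020).

**Corollary 15 (A positive price for a binary treatment).** There is a causal graphical model on this graph, with finite-valued covariates and outcome and with uniform mediators, such that $\Delta>0$ for the interventions $\operatorname{do}(\mathtt t,0)$ and $\operatorname{do}(\mathtt t,1)$. The same holds for every model on the same spaces whose kernels are uniformly close enough to its kernels in total variation.

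The last sentence shows that the gap is not caused by kernels that ignore their parents. We do not have a small explicit matrix $c$ that exhibits it.

## 7. Related work

### 7.1 Equivalence of causal frameworks

Galles and Pearl (1998) and Halpern (2000) axiomatize structural counterfactuals, and Ibeling and Icard (2023) compare the two frameworks for finite-valued variables. The closest work to ours is De Lara (2025), from which we take composability, the class of interventions and the formula (2). That article proves the equivalence under composability and notes that some process measures are excluded. We measure what this exclusion does to counterfactual conclusions.

Gill and Robins (2001) show, for continuous longitudinal data, that assuming the existence of counterfactuals places no restriction on the observed law. Our results concern cross-world laws, and both of our model classes fit every causal graphical model. Other measure-theoretic foundations are proposed by Forré (2021) and Park et al. (2026).

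Enlarging a $\sigma$-algebra to accommodate a nonmeasurable process, as in Proposition 3, goes back to Doob (1937); see also Sun (2006). Pitowsky (1982) used nonmeasurable hidden variables in connection with Bell's inequality.

### 7.2 Sharp counterfactual bounds

For finite state spaces, sharp bounds are values of linear or polynomial programs over response functions (Balke and Pearl, 1994; Zhang et al., 2022; Bellot, 2026). With continuous variables, they are often expressed by optimal transport, as in Levis and Bonvini (2026). To prove such a bound sharp for SCMs, one must realize the chosen couplings, at least approximately, by a measurable mechanism. For regular treatment policies, Theorem 7 says when consistency of the couplings is enough.

### 7.3 Measurable combinatorics and operator algebras

It is well known that measurable colorings of a graph can be more constrained than arbitrary ones. Conley and Kechris (2013) use hyperfiniteness to construct approximate colorings and spectral gaps to obstruct them; see also Lyons and Nazarov (2011). The first part of Theorem 7 and the arguments with signs in Section 5 adapt these ideas. Definition 5 is a variant of the edge-removal definition of hyperfiniteness (Elek, 2012). To our knowledge, the exact converse in the second part of Theorem 7 is new. Bernshteyn (2019) uses a related incompressibility idea to obstruct measurable solutions of local constraints.

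The spectral estimate in Proposition 10 is classical (Kesten, 1959; Margulis, 1973). Nonamenability of dense subgroups acting on the projective line is due to Carrière and Ghys (1985), and we rely on the stronger theorem of Boutonnet et al. (2017). Proposition 13 uses the construction of existentially closed actions; see Goldbring et al. (2025). The relation between actions of a product of free groups and Connes' conjecture is discussed by Kechris (2012). Theorem 14 identifies both tensor norms with sharp bounds on the same causal query.

## 8. Conclusion

Joint measurability of potential outcomes is a cross-world assumption with numerical consequences. For regular treatment policies and a continuous outcome, its price is the amenability defect of the policies. The price is zero for the policies most often used in practice. It can be close to one for others, and it can be positive for perfect interventions in the presence of continuous mediators. A claim that a counterfactual bound is sharp should therefore say whether composability is assumed.

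Two questions remain open. One is to find a usable criterion for a positive price with finite-valued outcomes and general policies. The other is to determine all graphs on which composability is free for perfect interventions.

## Appendix A. Proofs

### A.1 Proofs of Section 3

**Proof of Proposition 3.** The laws (2) are consistent under deletion of a world. To see this, integrate the variables of that world in reverse topological order. At each node, the consistency of the finite-dimensional distributions of $S^{(i)}$ removes the dependence on that world's parent values. Kolmogorov's theorem therefore gives, for each countable family $\mathcal F$ of interventions, a law $P_{\mathcal F}$ on arrays $(n_i^\Phi)_{i\in[d],\Phi\in\mathcal F}$.

Let $N_{\mathcal F}(\omega):=(N_i^\Phi(\omega))_{i,\Phi}$. The range of $N_{\mathcal F}$ is the Borel set of arrays such that

$$
v^\Phi_{\operatorname{pa}(i)}=v^{\Phi'}_{\operatorname{pa}(i)}\ \Longrightarrow\ n_i^\Phi=n_i^{\Phi'}\qquad\text{for all }i\in[d]\text{ and }\Phi,\Phi'\in\mathcal F .
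$$

Indeed, such an array defines each $\omega_i$ unambiguously on the parent values that occur, and $\omega_i$ can be extended arbitrarily. This range has full $P_{\mathcal F}$-measure, because repeated indices carry equal values.

Every measurable subset of $\Omega$ has the form $N_{\mathcal F}^{-1}(B)$ with $\mathcal F$ countable and $B$ Borel. Set $\mathbb P(N_{\mathcal F}^{-1}(B)):=P_{\mathcal F}(B)$. Countably many sets can be represented with a common family $\mathcal F$. Equality or disjointness of preimages then means equality or disjointness on the range of $N_{\mathcal F}$, which has full measure. Hence $\mathbb P$ is well defined and countably additive.

Finally, if $\Phi$ fixes all nodes to the values $v$, then $N_i^\Phi=\omega_i(v_{\operatorname{pa}(i)})$. For such interventions, (2) is a product over $i$ of finite-dimensional distributions of the $S^{(i)}$. This proves the last assertion. ∎

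**Proof of Lemma 4.** Maximal couplings can be chosen measurably in a parameter. Thus there is a Borel map $r_i(v,n,u)$ with the following property. If $N\sim K_i(\bullet|v)$ and $U$ is an independent uniform variable, then $r_i(v,N,U)$ has law $K_i'(\bullet|v)$ and differs from $N$ with probability $\|K_i(\bullet|v)-K_i'(\bullet|v)\|$.

Replace the process $(\omega_i(v))_v$ by $(r_i(v,\omega_i(v),U_i))_v$, using one new uniform variable $U_i$ per node. This preserves both the Borel property and composability. Generate (2) for the two models node by node, using the same draw from $S^{(i)}$ as long as all previous values agree. A union bound over the node and the world of the first discrepancy gives the inequality. ∎

### A.2 Proofs of Section 4

Each policy is countable-to-one on $I_w$. The graphs $\mathcal H_A$ are therefore Borel with countable degrees. By the Lusin–Novikov theorem, their connectivity relations are Borel and their components can be enumerated by Borel maps.

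**Proof of Lemma 6.** Suppose that $E=\bigcup_nE_n$ has the stated property, where the $E_n$ increase and have finite classes. The sets $\{x:e(x)\text{ lies in one }E_n\text{-class}\}$ are fragmenting and increase to a set of full measure. Hence $\eta=0$.

Conversely, take fragmenting sets with $\mu(A_n)>1-2^{-n}$, and put $B_n:=\bigcap_{k\ge n}A_k$. The $B_n$ are fragmenting and increase to a set of full measure. The union of the connectivity relations of the graphs $\mathcal H_{B_n}$ is the required relation. ∎

**Proof of Theorem 7, part 1.** Let $Q$ come from the Borel process measure $S$ at $\mathtt y$, and let $\varepsilon>0$. Borel subsets of fragmenting sets are fragmenting. We can thus choose a fragmenting set $A$, with $\mu(A)>1-\eta-\varepsilon$, that meets only finitely many pieces of each policy. Let $c_1,\dots,c_m$ be the functions of $z$ attached to the noninjective pieces that meet $A$, and put

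$$
\mathbf c(z):=\big((z,c_1(z)),\dots,(z,c_m(z))\big).
$$

Fix a Borel linear order on $\mathcal X$. For $x=(z,t)$, let $\mathbf x$ be the increasing list of the points in its $\mathcal H_A$-component, and let $j(x)$ be the position of $x$ in that list. Both are Borel functions of $x$. All points of $\mathbf x$ have the covariate value $z$.

Since $S$ is Borel, $S_{\mathbf c(z),\mathbf x}$ is a probability kernel in $\mathbf x$. Its first block has the law $S_{\mathbf c(z)}$, which depends only on $z$. Disintegration and randomization, applied for each length of $\mathbf x$, give Borel maps $g$ and $g'$ such that

$$
\big(g(z,U),\ g'(\mathbf x,g(z,U),U')\big)\sim S_{\mathbf c(z),\mathbf x}\qquad\text{for every component }\mathbf x, \tag{3}
$$

where $U$ and $U'$ are independent and uniform.

If $x$ occurs in $\mathbf c(z)$, let $f(x,u,u')$ be the coordinate of $g(z,u)$ at its first occurrence. Otherwise, let it be the coordinate $j(x)$ of $g'(\mathbf x,g(z,u),u')$. The map $f$ is Borel. In (3), repeated indices carry almost surely equal values. Hence the values of $f(\bullet,U,U')$ along the list $(\mathbf c(z),\mathbf x)$ have the law $S_{\mathbf c(z),\mathbf x}$.

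In particular $f(x,U,U')\sim K(\bullet|x)$ for every $x$, so $f$ defines an SCM. If $x\in A$, every $\phi_w(x)$ occurs in the list $(\mathbf c(z),\mathbf x)$. This SCM and $Q$ therefore have the same conditional law given $X=x$, for all $x\in A$. Their distance is at most $\mu(A^c)<\eta+\varepsilon$. ∎

**Proof of Theorem 7, part 2.** We may assume that the outcome space is a Borel subset of $\mathbb R$. Let $F(\bullet|x)$ and $G(\bullet|x)$ be the distribution function and the quantile function of $K(\bullet|x)$.

*Step 1: outcomes as labelings.* Let $[x]$ be the component of $x$ in $\mathcal H_{\mathcal X}$, and let $L(x)\in\{1,2,\dots,\infty\}$ be its cardinality. Enumerate it without repetition by Borel maps, as $[x]=\{\theta_n(x):0\le n<L(x)\}$. For each $L$, fix a Borel isomorphism $\beta_L:[0,1]^L\to[0,1]$ that sends the product uniform law to the uniform law.

A pair $(x,y)$ determines a labeling $\Lambda_{x,y}:[x]\to[0,1]$ through

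$$
\big(\Lambda_{x,y}(\theta_n(x))\big)_n:=\beta_{L(x)}^{-1}\big(F(y|x)\big).
$$

If $y$ is drawn from the atomless law $K(\bullet|x)$, then $F(y|x)$ is uniform. The labels $\Lambda_{x,y}(x')$, $x'\in[x]$, are then independent and uniform. Define the Borel event

$$
\mathsf E:=\big\{(x,y^1,\dots,y^W):\ \Lambda_{\phi_w(x),y^w}=\Lambda_{x,y^1}\text{ for every }w\text{ such that }x\in I_w\big\}.
$$

*Step 2: a potential-outcome model.* Take independent uniform variables $(\xi_x)_{x\in\mathcal X}$ and put

$$
Y_x:=G\big(\beta_{L(x)}\big((\xi_{\theta_n(x)})_n\big)\,\big|\,x\big).
$$

Where this value falls outside the outcome space, which has probability zero, replace it by a fixed point of that space. Then $Y_x\sim K(\bullet|x)$.

The law $S$ of this process is Borel. Indeed, to sample $S_{x_1,\dots,x_k}$, draw $k$ independent sequences of independent uniform variables. Whenever $x_j$ is the first listed point of its component, label that component with the $j$th sequence, in the order $(\theta_n(x_j))_n$. This procedure is jointly Borel in the indices and the draws.

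For each $x$, the labeling $\Lambda_{x,Y_x}$ is almost surely the restriction of $\xi$ to $[x]$. The counterfactual distribution $Q$ of $S$ therefore satisfies $Q(\mathsf E)=1$.

*Step 3: generic labelings.* Fix $\varepsilon>0$. Choose a Borel set $A_0$ with $\mu(A_0)>1-\varepsilon$ that meets only finitely many pieces of each policy. The degrees of $\mathcal H_{A_0}$ are bounded by some integer $D$. Take $m>D$, and let $\kappa:[0,1]\to[m]$ record which of $m$ equal subintervals contains its argument.

Put $\nu:=\sum_w\phi_w\#\mu$. Fix a countable family $\mathcal D$ of Borel maps $\mathcal X\to[m]$ that is dense, among all such maps, for convergence in $\nu$-measure. Call $(x,y)$ *generic* if there is no $h\in\mathcal D$ and no infinite self-avoiding path of $\mathcal H_{A_0}$, starting at $x$, along which $\kappa\circ\Lambda_{x,y}=h$. By König's lemma this can be expressed with finite paths, so it is a Borel condition.

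Fix $x$ and $h$, and draw $y$ from $K(\bullet|x)$. At most $D^n$ self-avoiding paths of length $n$ start at $x$. Each of them satisfies $\kappa\circ\Lambda_{x,y}=h$ with probability $m^{-n-1}$. Since $D^nm^{-n-1}\to0$ and $\mathcal D$ is countable, $(x,y)$ is almost surely generic.

*Step 4: the bound for SCMs.* Consider any SCM $Y_x=f(x,U)$. By Step 3 and Fubini's theorem, for almost every $u$, the pair $(x,f(x,u))$ is generic for $\mu$-almost every $x$. Fix such a $u$ and write $\Lambda_x:=\Lambda_{x,f(x,u)}$. The event $\mathsf E$ holds at $(x,u)$ exactly when $x$ belongs to

$$
B_u:=\{x:\Lambda_{x'}=\Lambda_x\text{ for all }x'\in e(x)\}.
$$

The map $\ell(x):=\kappa(\Lambda_x(x))$ is Borel. Choose $h\in\mathcal D$ with $\nu(h\ne\ell)<\varepsilon$. Let $A$ be the set of $x\in A_0\cap B_u$ such that $(x,f(x,u))$ is generic and $h=\ell$ on $e(x)$. Then $\mu(A)\ge\mu(B_u)-2\varepsilon$.

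We claim that $A$ is fragmenting. Let $C$ be a component of $\mathcal H_A$ with more than one point. It contains some $x\in A$. The labeling $\Lambda_{x'}$ does not change along edges of $\mathcal H_A$, and $h=\ell$ at both ends of every such edge. Hence, for every $x'\in C$,

$$
\kappa(\Lambda_x(x'))=\kappa(\Lambda_{x'}(x'))=\ell(x')=h(x').
$$

If $C$ were infinite, it would contain an infinite self-avoiding path from $x$. This contradicts genericity and proves the claim.

It follows that $\mu(B_u)\le1-\eta+2\varepsilon$. Integrating over $u$ and letting $\varepsilon\to0$ gives $Q^*(\mathsf E)\le1-\eta$ for every $Q^*\in\operatorname{Ctf}^*$. Part 1, applied to $Q$, shows that the supremum equals $1-\eta$. ∎

**Proof of Corollary 8.** In the first case, let $\theta$ equal $\phi_2$ on $I_2$ and the identity elsewhere. It is countable-to-one, and $e(x)=\{x,\theta(x)\}$. Apply (H2).

In the second case, split each piece according to whether $\alpha(z)=0$. This shows that the policies are regular. On the pieces where $\alpha(z)\ne0$, they are restrictions of bijections $(z,t)\mapsto(z,\tilde\alpha(z)t+\beta(z))$ of $\mathcal Z\times\mathbb R$, with $\tilde\alpha$ nowhere zero. These countably many bijections generate a metabelian group, which is amenable. Apply (H1).

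In both cases Lemma 6 gives $\eta=0$, and Theorem 7 gives $\Delta=0$. ∎

**Proof of Corollary 9.** Every element of $\operatorname{Ctf}$ has the stated form, with $\gamma_x=S_{x,\phi(x)}$.

Conversely, take such a kernel $\gamma$. The edges $\{x,\phi(x)\}$ with $x\ne\phi(x)$ form a forest without double edges, since there is no periodic orbit of length at least two. For $x_1,\dots,x_n$, consider the finite subforest that they span. Glue the couplings $\gamma_x$ along its edges to obtain a Markov field, with independent components. Adding or removing a leaf does not change the law of the other vertices, so these laws define a process measure $S$.

The vertices of the subforest are iterates $\phi^k(x_j)$. Its shape is a Borel function of $(x_1,\dots,x_n)$ with countably many values. Hence $S$ is Borel, and $S_{x,\phi(x)}=\gamma_x$. Density follows from Theorem 7, since $\eta=0$ by the previous proof. ∎

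### A.3 Proofs of Section 5

**Lemma 16 (Sign processes).** Let a countable group $\Gamma$ act freely by Borel maps on a Borel set $\mathcal X_0\subseteq\mathcal X$. Let $\chi:\Gamma\to\{-1,1\}$ be a homomorphism. There is a Borel process measure of uniform signs $(\sigma_x)_{x\in\mathcal X}$ such that $\sigma_{\gamma x}=\chi(\gamma)\sigma_x$ almost surely, for every $x\in\mathcal X_0$ and $\gamma\in\Gamma$.

*Proof.* Each orbit carries exactly two functions satisfying this relation, and they are opposite. Choose one uniformly, independently across orbits, and use independent signs outside $\mathcal X_0$. The law of $(\sigma_{x_1},\dots,\sigma_{x_n})$ depends only on which pairs of signs are forced to be equal or opposite. These are Borel conditions on the indices. ∎

**Proof of Proposition 10.** The fixed points of a nonidentity matrix form a null subset of the torus. The free group therefore acts freely on an invariant Borel set of full measure. Lemma 16, with $\chi(g_j)=-1$ for all $j$, gives the potential-outcome model.

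In an SCM, fix the noise. We obtain a Borel function $f$ with values in $\{-1,1\}$, and

$$
\mathbb P\big(f(g_jX)\ne f(X)\big)=\tfrac12\big(1-\langle f\circ g_j,f\rangle\big).
$$

Consider the $2r$-regular multigraph on $\mathbb Z^2\setminus\{0\}$ with an edge between $k$ and $g_j^\top k$ for each $k$ and $j$. The stabilizer of a nonzero vector in $\mathrm{SL}_2(\mathbb Z)$ is cyclic, so each component has at most one cycle. Orient the edges toward the cycle and around it, or toward a chosen end if there is no cycle. Every vertex then has one outgoing edge and $2r-1$ incoming edges.

For an edge $k\to k'$, the Fourier coefficients of $f$ satisfy

$$
2|\hat f(k)||\hat f(k')|\le\sqrt{2r-1}\,|\hat f(k)|^2+\frac{|\hat f(k')|^2}{\sqrt{2r-1}} .
$$

Sum over the edges and use Parseval's identity. The zero frequency contributes a nonnegative term, so $\sum_j\langle f\circ g_j,f\rangle\ge-\sqrt{2r-1}$. Averaging over the noise gives the inequality.

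Finally, let $A$ be fragmenting. The expected degree of $X$ in $\mathcal H_A$ is $2r\mu(A)$. Since the action preserves $\mu$, this is also the expectation of the average degree in the component of $X$. That component is almost surely a finite tree, whose average degree is less than $2$. Hence $\mu(A)\le1/r$. This argument applies to every almost everywhere free, measure-preserving action of a free group of rank $r$. ∎

For two sequences of functions on a Borel set $B\subseteq\mathbb R$, write $f_n\approx f_n'$ on $B$ if the set where they differ has measure tending to zero. Here we may use any finite measure equivalent to Lebesgue measure on $B$. This relation is transitive and is preserved by fractional linear changes of variable. It can be checked separately on the pieces of a countable partition.

**Lemma 17 (No approximate sign function).** Let $\Gamma$ be a dense subgroup of $\mathrm{PSL}_2(\mathbb R)$ with algebraic coefficients, and let $\chi:\Gamma\to\{-1,1\}$ be a nontrivial homomorphism. There is no sequence of Borel maps $f_n:\mathbb R\to\{-1,1\}$ such that $f_n\circ\gamma\approx\chi(\gamma)f_n$ for all $\gamma$ in a generating set.

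*Proof.* We use the following result of Boutonnet et al. (2017, Theorem A and its corollaries). A dense subgroup $\Gamma_0$ of $\mathrm{PSL}_2(\mathbb R)$ with algebraic coefficients acts *strongly ergodically* on $\mathrm{PSL}_2(\mathbb R)$ by left translation. That is, if $m$ is a probability measure equivalent to Haar measure and $m(\gamma B_n\triangle B_n)\to0$ for every $\gamma\in\Gamma_0$, then $m(B_n)(1-m(B_n))\to0$. Pulling sets back by $g\mapsto g(0)$ gives the same property for the action on the projective line.

Suppose that the $f_n$ exist. The elements $\gamma$ such that $f_n\circ\gamma\approx\chi(\gamma)f_n$ form a group, so they exhaust $\Gamma$. The subgroup $\Gamma_0:=\ker\chi$ is dense, because its closure has index at most two in a connected group. Strong ergodicity gives constants $s_n\in\{-1,1\}$ with $f_n\approx s_n$. Then $f_n\circ\gamma\approx s_n$ for every $\gamma$, which is impossible when $\chi(\gamma)=-1$. ∎

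**Proof of Proposition 11.** Let $\Gamma$ be generated by $x+1$, $-1/x$ and $2x$. It contains $\mathrm{PSL}_2(\mathbb Z)$, and hence $\operatorname{sat}$. It contains all dyadic translations and their conjugates by $-1/x$, so it is dense. Let $\chi(\gamma):=(-1)^k$, where $k$ is the $2$-adic valuation of the determinant of a rational matrix representing $\gamma$. Rescaling the matrix multiplies its determinant by a square, so $\chi$ is a well-defined homomorphism. The group acts freely on the transcendental numbers. Lemma 16, restricted to positive doses, gives a model in which (1) holds almost surely.

Suppose that the supremum over SCMs equals $1$. Fixing suitable values of the noise gives Borel maps $f_n:(0,\infty)\to\{-1,1\}$ such that

$$
f_n(x+1)\approx f_n(x),\qquad f_n(\operatorname{sat}(x))\approx f_n(x),\qquad f_n(2x)\approx-f_n(x)\qquad\text{on }(0,\infty).
$$

Extend $f_n$ to $\mathbb R$ by the rule $f_n(x):=f_n(x+1)$ for $x\le0$. The first relation then holds on $\mathbb R$. So does the third, because for each positive integer $k$ we have, on $(-k,\infty)$,

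$$
f_n(2x)\approx f_n(2(x+k))\approx-f_n(x+k)\approx-f_n(x).
$$

On $(1,\infty)$, we have

$$
f_n(-1/x)\approx f_n(1-1/x)=f_n(\operatorname{sat}(x-1))\approx f_n(x-1)\approx f_n(x).
$$

On $(1/(k+1),1/k)$, put $x':=1/(1/x-k)>1$, so that $x=\operatorname{sat}^k(x')$. Then

$$
f_n(-1/x)\approx f_n(-1/x')\approx f_n(x')\approx f_n(x).
$$

Thus $f_n(-1/x)\approx f_n(x)$ on $(0,\infty)$. Since $-1/x$ is an involution exchanging the two half-lines, this holds on $\mathbb R$. This contradicts Lemma 17.

It remains to consider pairs of policies. The maps $\operatorname{inc}$ and $\operatorname{dbl}$ are affine. The maps $\operatorname{sat}$ and $\operatorname{dbl}$ become affine after conjugation by $1/x$. Both pairs are covered by (H1). The maps $\operatorname{inc}$ and $\operatorname{sat}$ are injective with disjoint ranges. They are therefore inverse branches of one countable-to-one Borel map, and (H2) applies. Lemma 6 concludes. ∎

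**Proof of Theorem 12.** *Part 1.* If $\Gamma$ is discrete, apply (H3). Otherwise, the Lie algebra of its closure is a nonzero proper subalgebra of $\mathfrak{sl}_2(\mathbb R)$ normalized by $\Gamma$. The normalizer of such a subalgebra is solvable, so (H1) applies. In both cases $\eta=0$, and Theorem 7 concludes.

*Part 2.* Every dense subgroup of a connected semisimple real Lie group contains a dense free subgroup on two generators (Breuillard and Gelander, 2003). Let $\Gamma_1=\langle a,b\rangle\subseteq\Gamma$ be such a subgroup, and define $\chi$ on $\Gamma_1$ by $\chi(a)=\chi(b)=-1$. Let $\sigma$ be the process of Lemma 16 for the action of $\Gamma_1$ on the transcendental numbers.

Let $B$ be a ball around the identity in $\Gamma$, for the word metric given by the $\phi_w$, that contains $a$ and $b$. Define the finite set

$$
\mathcal Y:=\big\{y\in\{-1,1\}^B:\ y(\gamma')=\chi(\gamma'\gamma^{-1})\,y(\gamma)\text{ whenever }\gamma'\gamma^{-1}\in\Gamma_1\big\},
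$$

and let $K(\bullet|x)$ be uniform on $\mathcal Y$. For transcendental $x$, the variable $Y_x:=(\sigma_{\gamma x})_{\gamma\in B}$ has this law. At algebraic points, use independent uniform elements of $\mathcal Y$. This defines a Borel process measure, under which almost surely

$$
Y^w(\gamma)=Y^1(\gamma\phi_w)\qquad\text{whenever }\gamma,\gamma\phi_w\in B. \tag{4}
$$

Suppose that (4) has supremum $1$ over SCMs. Fixing the noise gives Borel maps $f_n=(f_n^\gamma)_{\gamma\in B}:\mathbb R\to\mathcal Y$ such that $f_n^\gamma\circ\phi_w\approx f_n^{\gamma\phi_w}$ whenever $\gamma,\gamma\phi_w\in B$. Composing with $\phi_w^{-1}$ gives the corresponding relation for the inverse generators. By induction on word length, $f_n^\gamma\approx f_n^{\operatorname{Id}}\circ\gamma$ for all $\gamma\in B$. The definition of $\mathcal Y$ gives $f_n^a=f_n^b=-f_n^{\operatorname{Id}}$. The functions $f_n^{\operatorname{Id}}$ then contradict Lemma 17 for $\Gamma_1$. ∎

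**Proof of Proposition 13.** Let $\Gamma$ be free on $g_1,g_2$. It acts on $[k]^\Gamma$ by $(g\cdot y)(h):=y(hg)$. Start from a free measure-preserving action on an atomless space $(\mathcal X_0,\mu_0)$.

Given $(\mathcal X_n,\mu_n)$, consider for each $k$ the invariant probability measures on $\mathcal X_n\times[k]^\Gamma$ with first marginal $\mu_n$. They form a separable set for convergence on products of Borel sets with cylinders. Choose a countable dense subset for each $k$. Couple all the chosen measures conditionally independently over $\mathcal X_n$, and call the resulting space $(\mathcal X_{n+1},\mu_{n+1})$. Let $(\mathcal X,\mu)$ be the inverse limit, which we identify with $[0,1]$ and its uniform law. The action on $\mathcal X$ is free, so $\eta\ge1/2$ by the last paragraph of the proof of Proposition 10.

Let $S$ be a Borel process measure indexed by $\mathcal X$, with values in $[k]$ and marginals $K$. The law of $(X,(Y_{gX})_{g\in\Gamma})$ is invariant. Its projection to $\mathcal X_n\times[k]^\Gamma$ is therefore approximated by the measures chosen at stage $n$. Each of those is the projected law of $(X,(f(gX))_g)$ for a Borel map $f:\mathcal X\to[k]$, namely the value at the identity of the corresponding coordinate of $\mathcal X_{n+1}$.

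Functions that factor through some $\mathcal X_n$ are dense in $L^2(\mu)$. Hence the bounded vector-valued function $x\mapsto S_{x,g_1x,g_2x}$ lies in the weak $L^2$-closure of the functions $x\mapsto\delta_{(f(x),f(g_1x),f(g_2x))}$. By Mazur's theorem, it is an $L^2$-limit of finite convex combinations of these functions. Such combinations are SCMs, and their kernels tend to $K$ in $L^1(\mu)$. As the policies preserve $\mu$, Lemma 4 corrects these kernels to $K$ at vanishing cost. Thus $\operatorname{Ctf}^*$ is dense in $\operatorname{Ctf}$ for total variation. ∎

### A.4 Proofs of Section 6

**Proof of Theorem 14.** In any potential-outcome model, conditionally on $(Z_1,Z_2)=(a,b)$, the pairs $(M_1^0,M_1^1)$ and $(M_2^0,M_2^1)$ are independent by (2). Their laws $\gamma_a$ and $\gamma_b'$ depend only on $a$ and only on $b$, respectively, and have uniform marginals.

*Upper bound for SCMs.* Define a contraction $T_a$ of $L^2[0,1]$ by

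$$
T_ah(m):=\mathbb E_{\gamma_a}\big[h(M_1^1)\mid M_1^0=m\big],
$$

and define $T_b'$ likewise. For $t\in\{0,1\}$, the outcome mechanism $f_t(m_1,m_2,u)$ is a unit vector of $L^2([0,1]^3)$. The three coordinates are independent, so

$$
\rho_{ab}=\big\langle(T_a\otimes T_b'\otimes I)f_1,f_0\big\rangle .
$$

Every contraction on a Hilbert space $H$ is the upper left corner of a unitary on $H\oplus H$. Applying this to $T_a$ and to $T_b'\otimes I$ gives $J_c\le\|c\|_{\min}$.

*Lower bound for SCMs.* Fix $\varepsilon>0$. There are unitaries and unit vectors such that

$$
\operatorname{Re}\sum_{a,b}c_{ab}\big\langle(u_a\otimes v_b)\psi_1,\psi_0\big\rangle>\|c\|_{\min}-\varepsilon .
$$

We may take both Hilbert spaces equal to $\mathbb C^N$. To do so, approximate the two vectors in a tensor product of finite-dimensional subspaces, compress the unitaries to these subspaces, and dilate them again.

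Identify $[0,1]$ with $(\mathbb C^N)^n$ by a Borel isomorphism that sends the uniform law to the standard Gaussian law. Let $(\xi_s)_{s\le n}$ and $(\xi_s')_{s\le n}$ be independent Gaussian noises, and define the mediator mechanisms by

$$
M_1^0:=(\xi_s)_s,\quad M_1^1:=(u_{Z_1}^\top\xi_s)_s,\qquad M_2^0:=(\xi_s')_s,\quad M_2^1:=(v_{Z_2}^\top\xi_s')_s .
$$

They have the required kernels. Given $t$ and mediator values $(m_{1,s})_s$ and $(m_{2,s})_s$, let

$$
\alpha:=\big((m_{1,s}\otimes m_{2,s})^\top\psi_t\big)_{s\le n}\in\mathbb C^n,\qquad Y:=\zeta^\top\alpha/\|\alpha\| ,
$$

where $\zeta$ is an independent standard Gaussian vector in $\mathbb C^n$. If $\alpha=0$, put $Y:=\zeta_1$. For all values of its parents, $Y$ is standard Gaussian.

Write $\alpha^t$ for the value of $\alpha$ in world $t$. Then

$$
\rho_{ab}=\mathbb E\left[\frac{\langle\alpha^1,\alpha^0\rangle}{\|\alpha^1\|\,\|\alpha^0\|}\,\middle|\,Z_1=a,Z_2=b\right].
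$$

Under this conditioning, the pairs $(\alpha_s^0,\alpha_s^1)$ are independent and identically distributed. The coordinates of $\xi_s\otimes\xi_s'$ are orthonormal in $L^2$. Therefore $\mathbb E|\alpha_s^t|^2=1$ and $\mathbb E[\alpha_s^1\overline{\alpha_s^0}]=\langle(u_a\otimes v_b)\psi_1,\psi_0\rangle$. By the law of large numbers and bounded convergence, $\rho_{ab}$ tends to this inner product as $n\to\infty$. Hence the structural bound is $\|c\|_{\min}$.

*Lower bound for potential-outcome models.* Take unitaries with $u_av_b=v_bu_a$ and unit vectors $\psi_0,\psi_1$. Let $\mathbb F$ be the free group on $g_1,\dots,g_p$, with identity $1$. Define a unitary representation $\pi$ of $\mathbb F\times\mathbb F$ by $\pi(g_a,1):=u_a^{-1}$ and $\pi(1,g_b):=v_b^{-1}$.

Let $\mathbb F$ act freely on $[0,1]$ by Borel maps preserving the uniform law, for instance through the free part of a Bernoulli shift. Then $\mathbb F\times\mathbb F$ acts freely on $[0,1]^2$. For $j=1,2$, put $M_j^0:=U_j$ and $M_j^1:=g_{Z_j}U_j$, with independent uniform variables $U_j$.

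For the outcome, take the centered circular complex Gaussian process indexed by $\{0,1\}\times[0,1]^2$ whose covariance is zero between different orbits and otherwise is

$$
\mathbb E\big[Y_{t',\gamma m}\,\overline{Y_{t,m}}\big]:=\big\langle\pi(\gamma)^{-1}\psi_{t'},\psi_t\big\rangle,\qquad\gamma\in\mathbb F\times\mathbb F .
$$

On the orbit of a point $m_0$, this is the Gram kernel of the vectors $\pi(\gamma)^{-1}\psi_t$ attached to the indices $(t,\gamma m_0)$. It is thus positive semidefinite with unit diagonal. It is a Borel function of the two indices, so the process measure is Borel. In this model $\rho_{ab}=\langle u_av_b\psi_1,\psi_0\rangle$. Taking suprema gives the lower bound $\|c\|_{\max}$.

*Upper bound for potential-outcome models.* Let $k$ be the covariance kernel of $S^{(\mathtt y)}$. It is Borel and positive semidefinite, with unit diagonal.

Glue the couplings $\gamma_a$ along the Cayley tree of $\mathbb F$ to obtain a Markov field $(\xi_g)_{g\in\mathbb F}$ with $(\xi_g,\xi_{gg_a})\sim\gamma_a$. Its law is invariant under left translation. Construct an independent field $(\xi_h')_h$ from the $\gamma_b'$ in the same way. On $\{0,1\}\times\mathbb F\times\mathbb F$, define

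$$
\bar k\big((t',g',h'),(t,g,h)\big):=\mathbb E\,k\big((t',\xi_{g'},\xi'_{h'}),(t,\xi_g,\xi'_h)\big).
$$

This kernel is positive semidefinite, has unit diagonal, and is invariant under left translation by $\mathbb F\times\mathbb F$. It is therefore the Gram kernel of unit vectors $\psi_{t,g,h}$, and left translation defines a unitary representation $\pi$ on their closed span. We have

$$
\rho_{ab}=\bar k\big((1,g_a,g_b),(0,1,1)\big)=\big\langle\pi(g_a,1)\,\pi(1,g_b)\,\psi_{1,1,1},\ \psi_{0,1,1}\big\rangle .
$$

The unitaries $\pi(g_a,1)$ commute with the unitaries $\pi(1,g_b)$. Hence $J_c\le\|c\|_{\max}$. ∎

**Proof of Corollary 15.** By the results cited after Theorem 14, there is a matrix $c$ with $\|c\|_{\min}<\|c\|_{\max}$. Let $Y$ be a standard complex Gaussian variable. Let $\kappa(Y)$ be its conditional expectation on a finite Borel partition of $\mathbb C$, chosen so that $\|\kappa(Y)-Y\|_2\le\varepsilon$. Replace the outcome kernel by the law of $\kappa(Y)$.

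Since $\|\kappa(Y)\|_2\le1$, the proof of the upper bound for SCMs still gives $J_c\le\|c\|_{\min}$. Applying $\kappa$ to each coordinate of a Borel process measure gives a Borel process measure, and changes each $\rho_{ab}$ by at most $2\varepsilon$. The potential-outcome bound is therefore at least

$$
\|c\|_{\max}-2\varepsilon\sum_{a,b}|c_{ab}|,
$$

which exceeds $\|c\|_{\min}$ for small $\varepsilon$. Now $J_c$ is the expectation of the bounded function $p^2\operatorname{Re}(c_{Z_1Z_2}Y^1\overline{Y^0})$. An affine rescaling of this function gives $\Delta>0$. The last assertion follows from Lemma 4. ∎
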